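# How Many Feature Attributions Must Be Aggregated to Be Faithful at Every Masking Rate?

Claude

*Autonomous unpublished manuscript*

## Abstract

No single feature attribution is faithful under every perturbation distribution. Decker et al. (2024) therefore combine $k$ attributions with optimized convex weights. We ask how far this remedy can go when the $k$ methods are chosen as well as possible. We consider $d$ features masked independently at a common rate, and measure faithfulness by least-squares infidelity with an intercept. Let $\rho$ be the optimal ratio between the infidelity of the aggregate and that of the best explanation, in the worst case over models and rates. We prove that $\rho=\exp((\pi^2/8+o(1))\,d/k^2)$ for $1\ll k\ll\sqrt d$, and that $\rho=1+\exp(-(1+o(1))\,k^2/d)$ for $\sqrt d\ll k\ll d$. The lower bounds hold for arbitrary methods and arbitrary real weights. The upper bounds use explicit unnormalized semivalues, with convex weights that depend only on the rate. For $\varepsilon\le1/4$, a ratio of $1+\varepsilon$ takes $\Theta(\min\{d,\sqrt{d\log(1/\varepsilon)}\})$ methods. Convex aggregation of LIME over a fixed grid of rates needs $\Omega(\sqrt d\,\varepsilon^{-1/4})$.

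## 1. Introduction

A feature attribution summarizes how a prediction responds to perturbations. The most faithful summary depends on which perturbations are meant: the features that matter when a few pixels are removed can differ from those that matter when most are removed. Han et al. (2022) formalized this dependence as a no-free-lunch theorem for individual explanations.

Decker et al. (2024) cite that theorem as a reason to aggregate. They compute $k$ attributions and then fit convex weights to the quality metric of interest. Their Theorem 4.3 shows that, under boundedness assumptions, $m$ metric samples bring the result within $O(\sqrt{\log k/m})$ of the best convex combination. It does not say whether the best convex combination is a good explanation. This second error does not decrease with $m$, and it decides whether aggregation escapes the no-free-lunch theorem.

We study this error for a basic family of metrics, in which each of $d$ features is masked independently with probability $p$. The same $k$ attributions must serve every $p$, while the weights may change. Our contributions, all for the worst case over models, are as follows.

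- For $2\le k=o(\sqrt d)$, we find the sharp exponent of the loss in faithfulness. Here optimized weights give the same exponent as selecting one method per rate.
- For $\sqrt d\ll k\ll d$, we prove that the optimal relative excess infidelity is $\exp(-(1+o(1))k^2/d)$. Fixed methods and model-independent convex weights attain it.
- We show that two natural strategies converge at best polynomially in $k$: selecting the best method, and convexly aggregating LIME over a fixed grid of rates.
- We show that giving two halves of the features separate rates already forces $\Omega(d)$ methods for any constant ratio.

## 2. Problem Setup

Fix a model $f$, an input $x\in\mathbb R^d$ and a baseline, with $d\ge2$. For a mask $I\in\{0,1\}^d$, let $v(I)$ be the drop in the prediction when the features with $I_i=1$ are replaced by their baseline values. Every $v:\{0,1\}^d\to\mathbb R$ with $v(0)=0$ arises in this way, so we call $v$ the model.

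For $p\in(0,1)$, let the $I_i$ be independent Bernoulli$(p)$ variables, and write $\sigma^2=p(1-p)$. The infidelity of $\phi\in\mathbb R^d$ and its optimal value are
$$\mathcal Q_p(\phi)=\operatorname{Var}_p\big(I^T\phi-v(I)\big),\qquad \mathcal Q_p^*=\min_{\phi\in\mathbb R^d}\mathcal Q_p(\phi).$$
This is a generalized $L2$ metric in the sense of Decker et al., with $\gamma_1=(I-p\mathbf 1)^T$ and $\gamma_2=v(I)-\mathbb E_pv$. Taking the variance amounts to fitting an intercept. Appendix B treats infidelity without one.

Write $\phi^\omega=\sum_i\omega_i\phi^i$, and let $\Omega$ be the set of convex weights.

**Definition 2.1.** Let $\rho(k,d)$ be the infimum of all $\rho\ge1$ with the following property. For every model $v$ there are $\phi^1,\dots,\phi^k\in\mathbb R^d$ such that
$$\min_{\omega\in\Omega}\mathcal Q_p(\phi^\omega)\le\rho\,\mathcal Q_p^*\qquad\text{for all }p\in(0,1).$$

The attributions may depend on the model in any way, so a lower bound on $\rho(k,d)$ applies to every collection of $k$ methods.

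We also use two variants. In $\rho_{\rm lin}$ the weights are arbitrary real numbers. In $\rho_{\rm semi}$ the methods must be $k$ fixed semivalues (Section 3.1), and the convex weights may depend on $p$ but not on $v$. Thus
$$\rho_{\rm lin}\le\rho\le\rho_{\rm semi}.$$
We write $a\ll b$ for $a/b\to0$ as $d\to\infty$.

## 3. Background and Related Work

### 3.1 Faithful explanations under random masking

**Semivalues.** Put $n=d-1$. Let $\partial_iv$ be the change in $v$ when $I_i$ is switched from $0$ to $1$, and let $J_i=\sum_{l\ne i}I_l$. A distribution $\mu$ on $\{0,\dots,n\}$ defines the *semivalue* (Dubey et al., 1981)
$$\psi^\mu_i=\sum_{j=0}^n\mu(j)\,\mathbb E[\partial_iv\mid J_i=j].$$
The conditional expectations do not depend on $p$. Uniform $\mu$ gives the Shapley value.

**The optimum at one rate.** Infidelity was introduced by Yeh et al. (2019). Let $b_{n,p}$ be the binomial mass function. The minimizer of $\mathcal Q_p$ is the weighted Banzhaf value $t_p=\psi^{b_{n,p}}$ (Marichal and Mathonet, 2011). It is also the population version of unregularized LIME (Ribeiro et al., 2016) under these masks. Orthogonality gives
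$$\mathcal Q_p(\phi)=\mathcal Q_p^*+\sigma^2\|\phi-t_p\|^2.\tag{1}$$
Every $t_p$ is a convex combination of the $d$ semivalues for which $\mu$ is a point mass, so $\rho_{\rm semi}(d,d)=1$. Li and Yu (2024) use such a decomposition by size to estimate all semivalues from one sample.

### 3.2 Aggregation and its limits

Rieger and Hansen (2019) average explanations, and Decker et al. (2024) optimize the weights. The theorem of Han et al. (2022) concerns one explanation and an adversarially chosen neighborhood. Its analogue here is $\rho_{\rm lin}(1,d)=\infty$. To see this, take $v=I_1+I_1I_2$, for which $t_p=(1+p,p,0,\dots,0)$ and $\mathcal Q_p^*=\sigma^4$, and let $p$ tend to $0$ and to $1$. We know of no earlier bounds on $\rho(k,d)$ for $1<k<d$.

The closest mathematical results concern finite mixtures. Ma et al. (2024) determine, up to constant factors, how many components are needed to approximate a Gaussian mixture. For means in $[-M,M]$, their answer is $M\sqrt{\log(1/\varepsilon)}$ in the regime analogous to ours. Favano et al. (2026) prove lower bounds for finite binomial mixtures. Both use orthogonal expansions and rank arguments, as does one of our lower bounds. Yu (2019) constructs approximate nonnegative decompositions of binomial coefficients for succinct data structures.

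In the mixture problems, the components come from the given family and may be adapted to one target. Here a single collection must serve all rates, and Proposition 5.1 shows that binomial components are far from optimal. We also determine the leading constants.

## 4. The Optimal Faithfulness of Aggregation

Each result in this section holds for all three of $\rho_{\rm lin}$, $\rho$ and $\rho_{\rm semi}$. The proofs are in Appendix A.

**Fewer than $\sqrt d$ methods.** Let $D(q\|p)$ be the Kullback–Leibler divergence between Bernoulli distributions. Define the covering radius
$$C_k=\inf_{q_1,\dots,q_k\in[0,1]}\ \sup_{0<p<1}\ \min_i D(q_i\|p).$$
Coverings by divergence balls are studied more generally by Tang (2022).

**Theorem 4.1.** *If $d\to\infty$ and $2\le k=o(\sqrt d)$, then*
$$\ln\rho(k,d)=(1+o(1))\,C_k\,d.$$
*The upper bound uses only one semivalue at each rate. Moreover, $C_2=\ln2$, $C_3=\ln(5/4)$, and $C_k\sim\pi^2/(8k^2)$ as $k\to\infty$.*

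Two methods therefore lose a factor $2^{d+o(d)}$, and three lose $(5/4)^{d+o(d)}$. In the hard model, the fraction of masked features determines which single feature matters.

The failure is also large in absolute terms. For $k=o(\sqrt d)$ there is a $\{0,1\}$-valued model such that, for any $k$ attributions, some rate in $[1/4,3/4]$ has $\mathcal Q_p^*=o(1)$ while every aggregate has infidelity at least $3/32-o(1)$.

**More than $\sqrt d$ methods.** Past the threshold, the excess infidelity falls quickly.

**Theorem 4.2.**

*(a) For integers $1\le k<K\le d-2$,*
$$\rho_{\rm lin}(k,d)\ge1+\Big(1-\frac kK\Big)\prod_{i=1}^K\frac{d-1-i}{d-1+i}.$$

*(b) There are absolute constants $C,\Lambda_0$, and for each $\eta\in(0,1]$ a constant $A_\eta$, such that for all $\Lambda\ge\Lambda_0$,*
$$k\ge(1+\eta)\sqrt{d\Lambda}+A_\eta(\Lambda+\ln d)\quad\Longrightarrow\quad\rho_{\rm semi}(k,d)\le1+C\Lambda e^{-\Lambda}.$$

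*Consequently, for $\sqrt d\ll k\ll d$,*
$$\rho(k,d)=1+\exp\big(-(1+o(1))\,k^2/d\big).$$

The methods in (b) are the semivalues with hypergeometric size distributions
$$\mu_s(j)=\binom nj\binom n{s-j}\Big/\binom{2n}s,\qquad 0\le s\le2n.\tag{2}$$
Mixing all of them with weights $b_{2n,p}(s)$ gives exactly $t_p$. We keep only those $s$ that lie in an arithmetic progression near $2np$, and renormalize the weights. Each $\mu_s$ is wide enough to smooth out the gaps in the progression. This is a binomial analogue of the Gaussian smoothing of lattices (Micciancio and Regev, 2007).

Since (a) matches (b), neither model-dependent methods nor signed weights improve the leading exponent.

**The number of methods required.** Inverting these bounds answers the question in the title.

**Corollary 4.3.** *For $0<\varepsilon\le1/4$, the least $k$ with $\rho(k,d)\le1+\varepsilon$ is*
$$\Theta\big(\min\{d,\sqrt{d\ln(1/\varepsilon)}\}\big).$$
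*If $1\ll\ln(1/\varepsilon)\ll d$, it is $(1+o(1))\sqrt{d\ln(1/\varepsilon)}$.*

## 5. Understanding When Aggregation Helps

### 5.1 Selection and hyperparameter grids

Decker et al. also aggregate variants of one method that differ in their hyperparameters. For masking rates, the natural variants are LIME explanations $t_{q_1},\dots,t_{q_k}$ on a grid. Each is optimal at its own rate, yet together they form a poor collection.

**Proposition 5.1.** *Let $d\ge3$, $k\ge2$ and $\tau=\tan(\pi/(2k))$.*

*(a) There is a quadratic model such that any $k$ attributions satisfy*
$$\sup_p\min_i\mathcal Q_p(\phi^i)/\mathcal Q_p^*\ge1+2(d-1)\tau^2.$$

*(b) Fix $q_1,\dots,q_k\in[0,1]$ independently of the model, and let $\phi^i=t_{q_i}$. Then, with $v$ ranging over cubic models,*
$$\sup_{v,p}\min_{\omega\in\Omega}\mathcal Q_p(\phi^\omega)/\mathcal Q_p^*\ge1+3\binom{d-1}2\tau^4.$$

Part (b) is a saturation effect of the kind familiar for positive linear operators (Korovkin, 1960). For $\varepsilon\le1/4$, the strategies compare as follows.

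| Strategy | Methods needed for ratio $1+\varepsilon$ |
|---|---|
| Selection among arbitrary methods | $\Omega(\sqrt d\,\varepsilon^{-1/2})$ |
| Convex aggregation of LIME on a fixed grid | $\Omega(\sqrt d\,\varepsilon^{-1/4})$ |
| Convex aggregation of optimally chosen methods | $\Theta(\min\{d,\sqrt{d\ln(1/\varepsilon)}\})$ |

### 5.2 Two masking rates

The saving from $d$ to $\sqrt d$ disappears if, for example, foreground and background are masked at separate rates.

**Proposition 5.2.** *Let $d$ be even and $1\le k\le d/6$, and put $\delta=4e^{-d/(96k)}$. Mask features independently, at rate $p$ in the first half and $p'$ in the second. There is a $\{0,1\}$-valued model such that any $k$ attributions admit rates $p,p'\in[1/4,3/4]$ with*
$$\mathcal Q^*_{p,p'}\le\delta\qquad\text{and}\qquad\sqrt{\mathcal Q_{p,p'}(\phi^\omega)}\ge\sqrt{3/32}-\sqrt\delta\quad\text{for all }\omega\in\mathbb R^k.$$

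Thus any constant ratio requires $\Omega(d)$ methods.

## 6. Discussion and Conclusion

For independent masking at a common rate, aggregation overcomes the no-free-lunch obstruction once the number of methods is of order $\sqrt d$, and no sooner. Beyond that point the choice of methods matters greatly: hypergeometric semivalues converge exponentially in $k^2/d$, while a grid of individually optimal explanations converges at best polynomially.

These are worst-case results, and particular models may need far fewer methods. We count exact attribution maps, not the model evaluations needed to compute them. Our upper bounds keep the sign and scale of each map, whereas Decker et al. normalize maps to $[0,1]^d$. We have not determined the limiting ratio at $k=c\sqrt d$ or the sharp exponent at $k=cd$.

## Appendix A. Theoretical Proofs

### A.1 Preliminary lemmas

If $z_1,\dots,z_K$ are orthonormal and $V$ is a subspace of dimension at most $k$, then
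$$\sum_{r=1}^K\operatorname{dist}(z_r,V)^2\ge K-k,\tag{3}$$
because the orthogonal projection onto $V$ has trace at most $k$.

For $w:\{0,\dots,n\}\to\mathbb C$, let $J\sim b_{n,p}$ and $J'\sim b_{n-1,p}$, and define
$$\|w\|_{(p)}^2=\mathbb E|w(J)|^2+n\sigma^2\,\mathbb E|w(J'+1)-w(J')|^2.$$
Regard $w$ as a symmetric function of $n$ bits. Expand it in the orthonormal basis $\prod_{i\in R}\xi_i$, where $\xi_i=(I_i-p)/\sigma$ (O'Donnell, 2014, Chapter 8). Since $\partial_i\xi_i=1/\sigma$,
$$\|w\|_{(p)}^2=\sum_{R\subseteq[n]}(1+|R|)\,|\hat w(R)|^2.\tag{4}$$

**Lemma A.1.** *If $w=\mu/b_{n,p}$, then every model satisfies $\mathcal Q_p(\psi^\mu)\le\|w\|_{(p)}^2\,\mathcal Q_p^*$.*

*Proof.* Let $r=v-\mathbb Ev-(I-p\mathbf 1)^Tt_p$. Then $\mathbb Er^2=\mathcal Q_p^*$ and $\mathbb E\,\partial_ir=0$. With $g_i=\xi_i(w(J_i)-1)$, we have
$$\sigma(\psi^\mu-t_p)_i=\sigma\,\mathbb E[(w(J_i)-1)\,\partial_ir]=\mathbb E[g_ir].$$
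The Gram matrix of the $g_i$ has diagonal entries $\mathbb E(w(J)-1)^2$. For $i\ne l$, conditioning on the other $d-2$ bits gives
$$\mathbb E[g_ig_l]=\sigma^2\,\mathbb E(w(J'+1)-w(J'))^2.$$
Its largest eigenvalue is therefore $\|w-1\|_{(p)}^2$, which equals $\|w\|_{(p)}^2-1$ because $\mathbb Ew(J)=1$. Hence
$$\sigma^2\|\psi^\mu-t_p\|^2\le(\|w\|_{(p)}^2-1)\,\mathcal Q_p^*,$$
and (1) finishes the proof. ∎

Let $M\ge1$ and $N=n+M$. For a distribution $\nu$ on $\{0,\dots,N\}$, define $H\nu$ as follows. Draw $s\sim\nu$, place $s$ ones uniformly among $N$ positions, and count the ones in the first $n$ positions. For a function $W$ on $\{0,\dots,N\}$, put
$$(TW)(j)=\sum_l b_{M,p}(l)\,W(j+l).$$

**Lemma A.2.** *We have $H\nu/b_{n,p}=T(\nu/b_{N,p})$. For every $W$, with $S\sim b_{N,p}$,*
$$\|TW\|_{(p)}^2\le\frac NM\,\mathbb E|W(S)|^2.$$

*Proof.* The first claim holds because the probability of counting $j$ ones, given $s$, is $b_{n,p}(j)b_{M,p}(s-j)/b_{N,p}(s)$.

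The operator $T$ is conditional expectation given the first $n$ of $N$ bits, so it keeps exactly the Fourier coefficients supported on those bits. By symmetry, it keeps a fraction $\binom nr/\binom Nr\le(n/N)^r$ of the squared mass at degree $r$. Now use (4) and the inequality $(1+r)x^r\le1/(1-x)$ for $0\le x<1$. ∎

Write $\chi^2(q\|p)=(q-p)^2/(p(1-p))$. Its sublevel sets in $p$ are the score intervals of Wilson (1927). We use the angle $\theta\in(0,\pi)$ defined by $p=(1-\cos\theta)/2$.

**Lemma A.3.** *For $k\ge2$,*
$$\min_{q_1,\dots,q_k\in[0,1]}\sup_p\min_i\chi^2(q_i\|p)=\tan^2\frac\pi{2k}.$$
*There are optimal centers that serve $k$ consecutive intervals of length $\pi/k$ in $\theta$.*

*Proof.* Let $0<\alpha<\pi/2$ and $\beta=\arccos((1-2q)\cos\alpha)$. As $q$ ranges over $[0,1]$, $\beta$ ranges over $[\alpha,\pi-\alpha]$. The inequality $\chi^2(q\|p)\le\tan^2\alpha$ is equivalent to
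$$\cos(\theta+\alpha)\le\cos\beta\le\cos(\theta-\alpha),$$
and hence to $|\theta-\beta|\le\alpha$. One can cover $(0,\pi)$ by $k$ such intervals exactly when $2\alpha k\ge\pi$. ∎

### A.2 Proof of Theorem 4.1

**Lemma A.4.** *For $q\in[0,1]$, $M\ge1$ and $N=n+M$, there is a semivalue $\psi$ such that, for every model and every $p$,*
$$\mathcal Q_p(\psi)\le\frac{4N}{3M}\exp\Big(ND(q\|p)+2\sqrt{N\chi^2(q\|p)}\Big)\,\mathcal Q_p^*.$$

*Proof.* Let $\nu$ be $b_{N,q}$ conditioned on $|s-Nq|\le2\sqrt{Nq(1-q)}$. By Chebyshev's inequality, this event has probability at least $3/4$. For $0<q<1$,
$$\ln\frac{b_{N,q}(s)}{b_{N,p}(s)}=ND(q\|p)+(s-Nq)L,\qquad L=\ln\frac{q(1-p)}{p(1-q)}.$$
Let $X$ be the likelihood ratio of Bernoulli$(q)$ to Bernoulli$(p)$. Since $x\ln^2x\le(x-1)^2$,
$$q(1-q)L^2=\operatorname{Var}_q(\ln X)\le\mathbb E_p[X\ln^2X]\le\chi^2(q\|p).$$
Thus $W=\nu/b_{N,p}$ satisfies
$$\max W\le\tfrac43\exp\big(ND(q\|p)+2\sqrt{N\chi^2(q\|p)}\big).$$
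This also holds for $q\in\{0,1\}$, where $\max W=e^{ND(q\|p)}$. Since $\mathbb EW=1$, we have $\mathbb EW^2\le\max W$. Apply Lemmas A.1 and A.2 to $\psi=\psi^{H\nu}$. ∎

**Lemma A.5.** *Let $k<K\le d$ and $0<p_1<q_1<p_2<\dots<q_{K-1}<p_K<1$. Suppose that $D(q_i\|p_i)\ge c$ and $D(q_i\|p_{i+1})\ge c$ for all $i<K$. Put $\delta=2e^{-cd}$ and $\sigma_0^2=\min_ip_i(1-p_i)$.*

*There is a $\{0,1\}$-valued model such that every subspace $V$ of dimension at most $k$ admits an $i$ with*
$$\mathcal Q_{p_i}^*\le\delta,\qquad\sqrt{\mathcal Q_{p_i}(\phi)}\ge\sigma_0\sqrt{1-k/K}-\sqrt\delta\quad\text{for all }\phi\in V.$$
*In particular, $\sqrt{\rho_{\rm lin}(k,d)}\ge\sigma_0\sqrt{(1-k/K)/2}\;e^{cd/2}-1$. Moreover, $C_k\ge c$.*

*Proof.* Let $\iota(I)=1+\#\{i:q_i\le|I|/d\}$ and $v(I)=I_{\iota(I)}$. At rate $p_i$, the Chernoff bound gives $\Pr(\iota\ne i)\le\delta$. Hence $\mathbb E_{p_i}(I_i-v)^2\le\delta$, and so $\mathcal Q_{p_i}^*\le\delta$.

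By (3), some coordinate vector $e_i$ with $i\le K$ has $\operatorname{dist}(e_i,V)^2\ge1-k/K$. For this $i$, apply the triangle inequality for standard deviations to
$$I^T\phi-v=I^T(\phi-e_i)+(I_i-v).$$

Finally, $D(q\|p_i)<c$ forces $q_{i-1}<q<q_i$, where $q_0=-\infty$ and $q_K=\infty$. So each center is at divergence less than $c$ from at most one $p_i$. As $K>k$, this gives $C_k\ge c$. ∎

The absolute bound stated after Theorem 4.1 follows by taking $K=2k$ and equally spaced points in $[1/4,3/4]$. Pinsker's inequality then gives $c=\Omega(k^{-2})$.

By passing to subsequences, it suffices to prove Theorem 4.1 for fixed $k$ and for $k\to\infty$.

**Fixed $k$, upper bound.** Lemma A.5 gives $C_k>0$, and the centers $0,1$ give $C_k\le\ln 2$. Write $B_c(q)=\{p\in(0,1):D(q\|p)\le c\}$. For $c>C_k$, choose $k$ such sets that cover $(0,1)$.

The function $\chi^2(q\|\cdot)$ is bounded on $B_c(q)$. For $0<q<1$ this holds because $B_c(q)$ is compact, and for $q\in\{0,1\}$ it follows from the formula for $\chi^2$. Lemma A.4 with $M=\lceil\eta n\rceil$ therefore gives
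$$\ln\rho_{\rm semi}\le(1+\eta)cd+O(\sqrt d).$$
Here $\eta>0$ and $c>C_k$ are arbitrary.

**Fixed $k$, lower bound.** Let $0<c<C_k$. There is $\gamma\in(0,1/2)$ such that no $k$ sets $B_c(q)$ cover $[\gamma,1-\gamma]$. Otherwise we could let $\gamma\to0$ and take a convergent subsequence of centers. By continuity of $D$ in $q$, the limiting centers would cover $(0,1)$.

Set $p_1=\gamma$. Suppose that $i\le k$ and that $[\gamma,p_i)$ is covered by $i-1$ sets. Then $D(1\|p_i)>c$, since otherwise $B_c(1)$ would complete a cover. We can therefore choose $p_i<q_i<p_{i+1}<1$ with
$$D(q_i\|p_i)=D(q_i\|p_{i+1})=c.$$
Then $B_c(q_i)=[p_i,p_{i+1}]$, and the construction continues. Lemma A.5 with $K=k+1$ gives $\ln\rho_{\rm lin}\ge cd-O(1)$.

**Growing $k$, upper bound.** Fix a small $\eta>0$, and let $K\to\infty$. For $\theta\in[\eta,\pi-\eta]$, use the $K$ centers of Lemma A.3. On this range, Taylor's theorem gives $D=(\frac12+o(1))\chi^2$ uniformly as $q-p\to0$. So each such $p$ has a center with $D\le(1+o(1))\pi^2/(8K^2)$.

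For the remaining $\theta$, use the cover with $2K$ centers, which gives $D\le\chi^2\le\tan^2(\pi/(4K))$. Only $O(\eta K+1)$ of those centers are needed.

We may thus take $K=(1-O(\eta))k$ and use at most $k$ centers in total. Every $p$ then has a center with
$$D\le(1+O(\eta))\frac{\pi^2}{8k^2},\qquad\chi^2=O(k^{-2}).$$
This proves $\limsup k^2C_k\le\pi^2/8$. Lemma A.4 with $M=\lceil\eta n\rceil$ gives
$$\ln\rho_{\rm semi}\le(1+O(\eta))\frac{\pi^2d}{8k^2}+O(\sqrt d/k)+O_\eta(1).$$
The last two terms are $o(d/k^2)$, since $k=o(\sqrt d)$.

**Growing $k$, lower bound.** Let $K=\lceil(1+\eta)k\rceil$. Take the $2K-1$ points of Lemma A.5 equally spaced in $\theta\in[\eta,\pi-\eta]$. Their spacing is $\Delta=(\pi-2\eta)/(2K-2)$. Since $dp/d\theta=\sigma$, neighboring points have divergence $(1+o(1))\Delta^2/2$. The lemma therefore applies with $c=(1-O(\eta))\pi^2/(8k^2)$. It gives $C_k\ge c$ and $\ln\rho_{\rm lin}\ge cd-O_\eta(1)$. Letting $\eta\to0$ matches the upper bounds.

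**The values $C_2$ and $C_3$.** A cover of finite radius must contain the centers $0$ and $1$, which gives $C_2=\ln2$. The centers $0,\frac12,1$ have radius $\ln(5/4)$, attained at $p=1/5$ and $p=4/5$. For a smaller radius, the third center $q$ would have to serve both of these rates. This is impossible, because
$$\max\{D(q\|\tfrac15),D(q\|\tfrac45)\}\ge D(\tfrac12\|\tfrac15)=\ln\tfrac54.\qquad∎$$

### A.3 Proof of Theorem 4.2(a)

We construct a model whose curve $p\mapsto t_p$ is spread evenly over $K$ directions. We then average over $p$, a standard device for bounding widths (Ismagilov, 1968).

Put $m=d-2$, and let $u(0),\dots,u(m)$ be vectors orthogonal to $\mathbf 1$. Define $v(I)=I^Tu(|I|-1)$ for $0<|I|<d$, and $v(I)=0$ otherwise. For $z\perp\mathbf 1$,
$$\mathbb E\big[I^Tz\,\big|\,|I|=j\big]=0,\qquad\mathbb E\big[(I^Tz)^2\,\big|\,|I|=j\big]=\frac{j(d-j)}{d(d-1)}\|z\|^2.$$
Also $b_{d,p}(j)\frac{j(d-j)}{d(d-1)}=\sigma^2b_{m,p}(j-1)$. With $J\sim b_{m,p}$, it follows that
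$$\mathcal Q_p(z+c\mathbf 1)=\sigma^2\big(\mathbb E\|z-u(J)\|^2+c^2d\big).$$
Thus $t_p=\mathbb Eu(J)$ and $\mathcal Q_p^*\le\sigma^2\,\mathbb E\|u(J)\|^2$. If the span $V$ of $k$ attributions achieves ratio $\rho$, then (1) gives
$$\operatorname{dist}(t_p,V)^2\le(\rho-1)\,\mathbb E\|u(J)\|^2\qquad\text{for all }p.\tag{5}$$

Let $L_r$ be the orthonormal Legendre polynomials on $[0,1]$. We use the spectrum of the Bernstein–Durrmeyer operator (Derriennic, 1981): for $r\le m$,
$$(m+1)\sum_{j=0}^mb_{m,p}(j)\int_0^1b_{m,y}(j)L_r(y)\,dy=\lambda_rL_r(p),\qquad\lambda_r=\prod_{i=1}^r\frac{m+1-i}{m+1+i}.$$
Define
$$u_r(j)=\frac{m+1}{\lambda_r}\int_0^1b_{m,y}(j)L_r(y)\,dy,$$
so that $\mathbb Eu_r(J)=L_r(p)$. Since $\int_0^1b_{m,p}(j)\,dp=1/(m+1)$,
$$\int_0^1\mathbb Eu_r(J)^2\,dp=\frac1{m+1}\sum_ju_r(j)^2=\frac1{\lambda_r}\int_0^1L_r(y)\sum_jb_{m,y}(j)u_r(j)\,dy=\frac1{\lambda_r}.$$

Choose orthonormal $z_1,\dots,z_K\perp\mathbf 1$, and set $u=\sum_{r=1}^Ku_rz_r$. Then $t_p=\sum_rL_r(p)z_r$. Integrating (5) over $p$ and using (3) gives
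$$K-k\le\sum_{r=1}^K\operatorname{dist}(z_r,V)^2\le(\rho-1)\sum_{r=1}^K\frac1{\lambda_r}\le(\rho-1)\frac K{\lambda_K}.\qquad∎$$

### A.4 Proof of Theorem 4.2(b)

Take $M=n$ and $N=2n$, so that $H$ maps the point mass at $s$ to the distribution $\mu_s$ in (2). Assume $\Lambda\ge1$.

**Step 1: smoothing a progression.** For an integer $h\ge2$, put $\zeta=e^{2\pi\mathrm i/h}$ and
$$W_h(s)=h\,\mathbf 1\{h\text{ divides }s\}=\sum_{\ell=0}^{h-1}\zeta^{\ell s}.$$
Then $(TW_h)(j)=\sum_\ell(1-p+p\zeta^\ell)^n\zeta^{\ell j}$. With $x_\ell=4n\sigma^2\sin^2(\pi\ell/h)$, we have
$$|1-p+p\zeta^\ell|^n=(1-x_\ell/n)^{n/2}\le e^{-x_\ell/2},\qquad\|j\mapsto\zeta^{\ell j}\|_{(p)}^2=1+x_\ell.$$

Suppose that $x_1\ge\Lambda$. For $2\le\ell\le h/2$,
$$\sin(\pi\ell/h)\ge2\ell/h\ge(2\ell/\pi)\sin(\pi/h),$$
so $x_\ell\ge y_\ell\Lambda$, where $y_\ell=(2\ell/\pi)^2>1$. Put $y_1=1$. We have $x_{h-\ell}=x_\ell$, and $\sqrt{1+x}\,e^{-x/2}$ is decreasing on $x\ge0$. Hence
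$$\|TW_h-1\|_{(p)}\le2\sqrt{2\Lambda}\,e^{-\Lambda/2}\sum_{\ell\ge1}\sqrt{y_\ell}\,e^{-(y_\ell-1)/2}=c_0\sqrt\Lambda\,e^{-\Lambda/2}\tag{6}$$
for an absolute constant $c_0$. For $h=1$ we set $W_1=1$, and (6) holds trivially.

**Step 2: choosing steps and windows.** Let $A\ge6/\eta^4$ be sufficiently large in terms of $\eta$, and set $p_*=A(\Lambda+\ln N)/N$. If $p_*>1/4$, use all $N+1=O_\eta(\Lambda+\ln d)$ semivalues, which reproduce $t_p$ exactly. So assume $p_*\le1/4$. We treat $p\le1/2$. The other half follows by reflecting $p\mapsto1-p$, $s\mapsto N-s$ and $j\mapsto n-j$, which preserves the norm.

Cover $[2p_*,1/2]$ by the blocks $[a,(1+\eta)a]$ with $a=\frac12(1+\eta)^{-r}\ge p_*$ and $r\ge1$. There are $O_\eta(\ln N)$ blocks. For each, define
$$y=2\pi\sqrt{na(1-a)/\Lambda},\qquad h=\lfloor y/(1+\eta)\rfloor,\qquad U=[Na(1-\eta^2),\,Na(1+\eta+\eta^2)].$$
Since $y\ge\pi\sqrt A$, taking $A$ large ensures that
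$$h\ge\max\{2,\ y/(1+\eta)^2\},\qquad\sin\frac\pi h\ge\frac\pi{(1+\eta)h}\ge\frac\pi y.$$
For $p$ in the block we have $\sigma^2\ge a(1-a)$, so $x_1\ge\Lambda$ and (6) holds. Also $h^2\le\pi^2n\le5N$. Since $a\le p\le2a$, the multiplicative Chernoff bound gives
$$\Pr(S\notin U)\le\Pr(|S-Np|\ge\eta^2aN)\le2e^{-\eta^4aN/6}\le2e^{-\Lambda}/N.\tag{7}$$

For $p<2p_*$, take $h=1$ and $U=[0,4Np_*]$. Comparison with $b_{N,2p_*}$ gives $\Pr(S\notin U)\le e^{-2Np_*/3}$, so the final bound in (7) still holds.

**Step 3: the weights.** At rate $p$, give $\psi^{\mu_s}$ the weight
$$\omega_s(p)=\Pr\big(S=s\ \big|\ S\in U,\ h\text{ divides }S\big).$$
Let $g=T(W_h\mathbf 1_U)$. By Lemma A.2 and (7),
$$\|g-TW_h\|_{(p)}^2\le2h^2\Pr(S\notin U)\le20e^{-\Lambda}.$$
Together with (6), this gives $\|g-1\|_{(p)}\le\delta$, where $\delta=(c_0+\sqrt{20})\sqrt\Lambda\,e^{-\Lambda/2}$. Choose $\Lambda_0$ so that $\delta\le1/2$.

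Then $Z=\mathbb Eg(J)\ge1/2$. The conditioning event has probability $Z/h$, so the weights are well defined. By Lemma A.2, the aggregate is the semivalue whose density with respect to $b_{n,p}$ is $w=g/Z$. By (4),
$$\|w\|_{(p)}^2=1+\|g-Z\|_{(p)}^2/Z^2\le1+4\delta^2.$$
Lemma A.1 now gives the ratio $1+C\Lambda e^{-\Lambda}$ for every model.

**Step 4: counting the methods.** The number of multiples of $h$ in the window of one block is at most
$$1+\frac{Na\eta(1+2\eta)}h\le1+(1+\eta)^4\,\frac{\sqrt{n\Lambda}}\pi\cdot\frac{\eta a}{\sqrt{a(1-a)}}.$$
On the block, $p(1-p)\le(1+\eta)a(1-a)$. The count is therefore at most
$$1+(1+\eta)^5\,\frac{\sqrt{n\Lambda}}\pi\int_a^{(1+\eta)a}\frac{dp}{\sqrt{p(1-p)}}.$$
The integral over all of $(0,1)$ equals $\pi$. Summing over the blocks, their reflections and the two boundary windows gives at most
$$(1+\eta)^5\sqrt{n\Lambda}+O_\eta(\Lambda+\ln d)$$
methods. Rescaling $\eta$ proves (b). ∎

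### A.5 The asymptotic formula and Corollary 4.3

Let $\sqrt d\ll k\ll d$ and fix $\eta\in(0,1]$. In part (a), take $K=\lceil(1+\eta)k\rceil$. Then
$$-\ln\lambda_K=\sum_{i=1}^K2\operatorname{artanh}\frac i{d-1}=(1+o(1))K^2/d.$$
In part (b), take $\Lambda=k^2/((1+2\eta)^2d)$. This is admissible for large $d$, because $\Lambda\to\infty$ and $\Lambda+\ln d=o(k)$. Letting $\eta\to0$ proves the asymptotic formula. Since the ratios are nonincreasing in $k$, the second statement of the corollary follows.

For the upper bound in the first statement, apply (b) with $\eta=1$ and $\Lambda=2\ln(1/\varepsilon)+O(1)$. If this $\Lambda$ exceeds $d$, use $k=d$ instead.

For the lower bound, suppose that $\rho_{\rm lin}(k,d)\le1+\varepsilon$. Either $k>(d-1)/4$, or part (a) with $K=2k$ gives $\varepsilon\ge\frac12e^{-O(k^2/d)}$. As $\varepsilon\le1/4$, the latter implies $k=\Omega(\sqrt{d\ln(1/\varepsilon)})$. ∎

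### A.6 Proofs for Section 5

**Proposition 5.1(a).** Take $v=\sum_{i<j}I_iI_j$. Then $t_p=(d-1)p\mathbf 1$ and $\mathcal Q_p^*=\binom d2\sigma^4$. Let $(d-1)q_i\mathbf 1$ be the projection of $\phi^i$ onto the segment from $0$ to $(d-1)\mathbf 1$. Projection does not increase the distance to $t_p$, so (1) gives
$$\mathcal Q_p(\phi^i)/\mathcal Q_p^*\ge1+2(d-1)\chi^2(q_i\|p).$$
Apply Lemma A.3. ∎

**Proposition 5.1(b).** Given $p$, take $v=\sum_{|R|=3}\prod_{i\in R}(I_i-p)$, shifted by a constant so that $v(0)=0$. Then
$$t_q=\binom{d-1}2(q-p)^2\,\mathbf 1,\qquad\mathcal Q_p^*=\binom d3\sigma^6.$$
We have $t_p=0$, while every coordinate of a convex aggregate is at least $\binom{d-1}2\min_i(q_i-p)^2$. By (1), the ratio is at least
$$1+3\binom{d-1}2\big(\min_i\chi^2(q_i\|p)\big)^2.$$
Apply Lemma A.3. ∎

**Proposition 5.2.** Let $m=\lceil\sqrt{2k}\rceil$, so that $2k\le m^2\le6k\le d$. Partition $[1/4,3/4]^2$ into $m^2$ equal squares. Let $\iota(I)$ be the index of the square that contains the pair of masked fractions in the two halves, with $\iota(I)=1$ if there is none. Put $v(I)=I_{\iota(I)}$.

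When $(p,p')$ is the center of square $i$, Hoeffding's inequality gives
$$\mathbb E(I_i-v)^2\le\Pr(\iota\ne i)\le4e^{-d/(16m^2)}\le\delta.$$
By (3), some $e_i$ with $i\le m^2$ has squared distance at least $1/2$ from the span of the attributions. Every bit has variance at least $3/16$. The triangle inequality used in Lemma A.5 finishes the proof. ∎

## Appendix B. Infidelity without an Intercept

Decker et al. define infidelity as the second moment $\mathrm{INFD}_p(\phi)=\mathbb E_p(I^T\phi-v(I))^2$. Let $\rho^0(k,d)$ be the ratio of Definition 2.1 for this metric.

**Proposition B.1.** *The lower bounds of Theorems 4.1 and 4.2 hold for $\rho^0$, even with real weights. Moreover, $\rho^0(k+1,d)\le\rho_{\rm semi}(k,d)$.*

Consequently, Corollary 4.3 and the formulas for $1\ll k\ll\sqrt d$ and $\sqrt d\ll k\ll d$ also hold for $\rho^0$. The methods in this upper bound need not be semivalues, and the weights may depend on the model.

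*Proof.* We always have $\mathrm{INFD}_p\ge\mathcal Q_p$. In Lemma A.5 we bounded $\mathrm{INFD}_{p_i}(e_i)$ itself by $\delta$. In Section A.3 the residual of $t_p$ has mean zero, so both metrics have the same minimum. Both lower bounds therefore carry over.

For the upper bound, let $P$ be the projection onto $\mathbf 1^\perp$. For $z\perp\mathbf 1$, the variable $I^Tz$ has conditional mean zero given $|I|$, and $\mathbb E[v\,I^Tz]=\sigma^2t_p^Tz$. Hence
$$\mathrm{INFD}_p(z+c\mathbf 1)=\mathrm{INFD}_p(c\mathbf 1)+\sigma^2\|z-Pt_p\|^2-\sigma^2\|Pt_p\|^2.$$
The optimal $c$ is $c_p=\mathbb E[|I|v]/\mathbb E|I|^2$, which satisfies $|c_p|\le\max|v|$.

Suppose that aggregates $\phi^{\omega(p)}$ of $k$ semivalues achieve ratio $\rho$ for $\mathcal Q_p$. The vector $P\phi^{\omega(p)}+c_p\mathbf 1$ exceeds the minimum of $\mathrm{INFD}_p$ by
$$\sigma^2\|P(\phi^{\omega(p)}-t_p)\|^2\le(\rho-1)\,\mathcal Q_p^*\le(\rho-1)\min_\phi\mathrm{INFD}_p(\phi).$$
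As $p$ varies, these vectors form a bounded subset of an affine space of dimension at most $k$. They therefore lie in the convex hull of $k+1$ vectors, which we take as the attributions. ∎
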